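# On Volume Growth and the Speed of Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** Agents who average their Bayesian posteriors with their neighbors' beliefs learn an identifiable state exponentially fast. We study how the exponent depends on the network and the signals. We consider large undirected networks of bounded degree with independent signals, a fixed local structure, and boundedly many types of agents up to symmetry. The local structure and the signals define an index $\beta\in[0,1]$. We show that the learning time, the reciprocal of the exponential rate, is of order $r^2$. Here $r$ is the first large radius at which the number $V(r)$ of agents in a ball satisfies $V(r)^\beta\le r^2$. The upper and lower bounds each require an arbitrarily small change in $\beta$. The lower bound also requires a nondegeneracy condition, which for identical agents excludes at most one value of the variance of each likelihood ratio. Under this condition, $n$ agents need time $n^{\beta+o(1)}$ on expanders and on random regular graphs. On $d$-dimensional tori the time is bounded if $\beta<2/d$, and is $n^{\beta+o(1)}$ otherwise. On random regular graphs every $\beta\in(0,1]$ occurs.

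## I. Introduction

People who face an unknown state of the world combine their own evidence with the opinions of those around them. In the model of Jadbabaie, Molavi, Sandroni, and Tahbaz-Salehi [2], each agent applies Bayes' rule to her private signal and averages the result with her neighbors' beliefs. Molavi, Rahnama Rad, Tahbaz-Salehi, and Jadbabaie [1] showed that false beliefs then vanish exponentially fast, at a rate controlled by the top Lyapunov exponent $\lambda_1$ of a product of random matrices. They closed by asking how this rate depends on the topology of the network and on the signals. The question matters most in large societies, where $|\lambda_1|$ may be very small.

We answer it, at the level of powers, for sparse undirected networks with boundedly many types of agents. Two objects enter the answer. The first is an index $\beta=p-1$, where $p\in[1,2]$ is a critical moment of the linearized dynamics. It depends only on the signals and the local structure of the network. The second is the volume $V(r)$ of a ball of radius $r$.

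The following heuristic explains the result. Suppose that a small false belief is spread over $V$ agents. Its total is nearly a martingale, so it decays only through fluctuations. Runs of misleading signals multiply a given agent's share by $V$ with frequency about $V^{-p}$. The total therefore suffers a large shock once every $V^{p-1}$ periods, and on average each shock lowers its logarithm. A ball of radius $r$ retains the belief for about $r^2$ periods. Exponential decay should thus set in at the first radius with $V(r)^\beta\le r^2$.

Section IV states this as Theorem 1, and Sections V and VI prove its two halves. Section VII treats expanders, tori, rings of communities, and random regular graphs. It also shows that signals with smaller relative entropy can make learning faster by a power of the population size.

Earlier bounds on the rate are due to Molavi and Jadbabaie [3] and to Jadbabaie, Molavi, and Tahbaz-Salehi [4]. For a close variant of the rule, Kayaalp *et al.* [5] identify the rate with a Lyapunov exponent, bound it, and compute it for rank-one networks. For log-linear rules the rate is a centrality-weighted sum of relative entropies [6]. To our knowledge, neither the intermediate powers $n^\beta$ nor the role of volume growth has been established before.

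The linearized dynamics is a directed polymer in a random environment, and we draw on that literature. Our $p$ is an analogue of the critical moment studied on $\mathbb Z^d$ by Junk and Lacoin [7]–[9]. Our bounded learning time on tori is the counterpart of the theorems on very strong disorder in [10]–[12]. Those works concern the infinite lattice, whereas we study how the exponent vanishes on finite networks of general shape. Continuously varying powers of a similar origin have been found in the physics of mean-field populations [13] and of traveling waves [14]. Borrowed techniques are credited where they are used.

## II. Model

### A. Environment

The set of states $\Theta$ is finite, and $\theta^*$ is the true state. A *society* consists of a finite or countable set of agents, symmetric link weights $w_{ij}\ge0$, and strictly positive likelihoods $\ell_i(\cdot|\theta)$ on finite signal sets. In period $t$, agent $i$ observes a signal $\omega_{i,t}$ with law $\ell_i(\cdot|\theta^*)$. Signals are independent across agents and periods.

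Let $\pi_i=\sum_jw_{ij}$, $a_{ij}=w_{ij}/\pi_i$, and $A=(a_{ij})$. Let $B_i(r)$ be the ball of radius $r$ around $i$ in the graph distance, and put $V(r)=\max_i|B_i(r)|$.

Two agents have the same *type* if some permutation of the agents that preserves all weights and likelihoods maps one to the other. We call the agents *identical* if there is only one type.

### B. Belief Updates

Beliefs follow the rule of [1], [2]:
$$\mu_{i,t+1}(\theta)=a_{ii}\frac{\mu_{i,t}(\theta)\ell_i(\omega_{i,t+1}|\theta)}{\sum_{\theta'}\mu_{i,t}(\theta')\ell_i(\omega_{i,t+1}|\theta')}+\sum_{j\ne i}a_{ij}\mu_{j,t}(\theta).\tag{1}$$
For a false state $\theta$, the linearization of (1) at the truth is
$$M_t=A+\Xi_t,\qquad \Xi_t=\operatorname{diag}(\xi_{i,t}),\qquad \xi_{i,t}=a_{ii}\left(\frac{\ell_i(\omega_{i,t}|\theta)}{\ell_i(\omega_{i,t}|\theta^*)}-1\right).$$
The $\xi_{i,t}$ are independent and centered. Their variance $\sigma_i^2$ is positive exactly when agent $i$ can distinguish $\theta$ from $\theta^*$.

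In a finite society, the limit $\lambda^\theta=\lim_t t^{-1}\log\|M_t\cdots M_1\|$ exists almost surely and is deterministic [15]. The exponent of [1] is $\lambda_1=\max_{\theta\ne\theta^*}\lambda^\theta$. We call $\tau=1/|\lambda_1|$ the *learning time*.

### C. Some Notation

We usually fix $\theta$ and suppress it. Let $\Phi_{s,t}=M_{s+1}\cdots M_t$, and let $\mathcal F_t$ be generated by the signals up to time $t$. For a nonzero row vector $z_0\ge0$, put
$$z_t=z_0\Phi_{0,t},\qquad W_t=\|z_t\|_1 .$$
Then $W_t$ is a martingale, with $W_{t+1}-W_t=\sum_jz_t(j)\xi_{j,t+1}$. We write $\delta_i$ for the $i$th unit row vector. For $q\in[1,2]$, define
$$X_t^i(q)=\mathbb E\sum_j\Phi_{0,t}(i,j)^q,\qquad \underline X_t=\min_iX_t^i,\qquad \overline X_t=\max_iX^i_t .$$
Since $(x+y)^q\ge x^q+y^q$ for $x,y\geq 0$, every deterministic $z\ge0$ satisfies
$$\mathbb E\|z\Phi_{0,t}\|_q^q\ge\sum_iz(i)^qX_t^i(q).\tag{2}$$

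We use two classical inequalities. The first is due to von Bahr and Esseen [16]. For a constant $x$, martingale differences $d_k$, and $q\in[1,2]$,
$$\mathbb E\Big|x+\sum_kd_k\Big|^q\le2|x|^q+2\sum_k\mathbb E|d_k|^q.\tag{3}$$
The second is the Carne–Varopoulos bound for reversible chains [17, Ch. 13]:
$$A^t(i,j)\le2\sqrt{\pi_j/\pi_i}\;e^{-\operatorname{dist}(i,j)^2/(2t)}.\tag{4}$$

## III. Assumptions

We study societies $\mathcal S_n$ with $n$ agents, as $n\to\infty$ along some sequence. A subscript $n$ refers to $\mathcal S_n$. Fix an integer $K\ge2$.

*Assumption 1:* Every society is connected. Nonzero weights are at least one, $w_{ii}>0$, and $\pi_i\le K$. Likelihood ratios lie in $[1/K,K]$. Each state has positive prior probability for some agent.

In particular, degrees are bounded and self-reliance is positive. The row sums of $M_t$ lie in $[1/K,K]$ and its column sums are at most $2K$. Hence
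$$W_t/K\le W_{t+1}\le KW_t,\qquad \|z_{t+1}\|_q\le2K\|z_t\|_q\quad(1\le q\le\infty).\tag{5}$$
Also, $\Phi_{0,t}(i,j)\ge K^{-2t}$ whenever $\operatorname{dist}(i,j)\le t$.

*Assumption 2:* There is an infinite society $\mathcal S$, with at most $K$ types, in which every false state is distinguished from $\theta^*$ by some agent. For each $k$ and all large $n$, every ball of radius $k$ in $\mathcal S_n$ is isomorphic to such a ball in $\mathcal S$, with centers, weights, and likelihoods preserved.

This fixes the local structure and leaves the global shape free. Some types may be uninformed, and no type has to identify the state alone. The distance to a given type is constant on each type, so it takes at most $K$ values. Every agent of $\mathcal S$ is therefore within distance $K$ of every type.

Assumptions 1 and 2 are maintained throughout, except that Proposition 3 relaxes the second. The next two are used only for lower bounds on the learning time.

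*Assumption 3:* Each $\mathcal S_n$ has at most $K$ types.

Examples are Cayley graphs with identical agents and lattices with periodically placed experts.

*Assumption 4:* For each false state, the sequence $\overline X_t(2)$ of $\mathcal S$ is either unbounded or summable.

To interpret this, suppose that the agents are identical. Let $\kappa_t=\sum_jA^t(i,j)^2$ and $G=\sum_t\kappa_t$. Thus $G$ is the expected number of meetings of two independent random walks started together. Orthogonality of the noise terms gives the renewal equation
$$X_t(2)=\kappa_t+\sigma^2\sum_{s<t}X_s(2)\,\kappa_{t-1-s}.$$
If $\sigma^2G<1$, the solution is summable. If $\sigma^2G>1$, its generating function diverges at some point of $(0,1)$, so the solution is unbounded. Only the case $\sigma^2G=1$ is excluded.

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $K$, $\mathcal S$, and the fixed parameters of a statement, but not on $n$, the radius $r$, or time.

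## IV. The Learning Time

### A. The Exponent and the Index

We first record that $\lambda_1$ is the exact rate of the nonlinear rule (1). The corresponding fact for the variant rule is proved in [5].

*Lemma 1:* For large $n$, every false state $\theta$, and every agent $i$, we have $t^{-1}\log\mu_{i,t}(\theta)\to\lambda^\theta$ almost surely. Moreover, $t^{-1}\mathbb E\log W_t\to\lambda^\theta$ for every $z_0$.

*Proof:* Fix $n$. The entries of a product of $n$ consecutive matrices $M_t$ lie between two positive numbers. Hence every entry of $M_t\cdots M_1$ has exponential rate $\lambda^\theta$, almost surely and, by bounded convergence, in mean. Reversing the factors preserves their law, which gives the second claim.

For large $n$ the true state is identifiable, so $\mu_{i,t}(\theta^*)\to1$ almost surely for every $i$ ([2]; see [1, Corollary 1]). Thus, for each $\epsilon>0$, the vector $\mu_{t+1}(\theta)$ eventually lies between $(1-\epsilon)M_{t+1}\mu_t(\theta)$ and $(1+\epsilon)M_{t+1}\mu_t(\theta)$. This gives the first claim. ∎

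The *index* $\beta$ is defined in the infinite society $\mathcal S$ by
$$p_\theta=\sup\{q\in[1,2]:\ \sup_t\overline X_t(q)<\infty\},\qquad p=\max_{\theta\ne\theta^*}p_\theta,\qquad \beta=p-1 .$$

*Lemma 2:* In $\mathcal S$, the sequence $\overline X_t(q)$ is bounded for $q\in[1,p_\theta]$. For $b\in(p_\theta,2]$, there is a $T$ such that $\underline X_{lT}(b)\to\infty$ as $l\to\infty$.

*Proof:* Every agent is within distance $K$ of every type, so (2) gives
$$\underline X_{t+s}\ge\underline X_t\,\underline X_s,\qquad \underline X_{t+K}\ge c\,\overline X_t.\tag{6}$$
Therefore $\overline X_t(q)$ is unbounded if and only if $\underline X_T(q)>1$ for some $T$. This condition is open in $q$. Since $X^i_t(1)=1$, Hölder's inequality shows that the remaining values of $q$ form an interval containing $1$. That interval is closed, so it is $[1,p_\theta]$. ∎

### B. The Main Result

For $a>0$ and an integer $r_0\ge1$, let
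$$R_n(a,r_0)=\min\{r\in\mathbb N:\ r\ge r_0,\ V_n(r)^a\le r^2\}.$$
The radius $r$ may exceed the diameter, in which case $V_n(r)=n$.

**Theorem 1:** *Suppose that Assumptions 1 and 2 hold.*

*(i) For every $a>\beta$ there are $r_0$ and $C$ such that, for all large $n$,*
$$\tau_n\le C\,R_n(a,r_0)^2 .$$

*(ii) Suppose that Assumptions 3 and 4 also hold. For every $a\in(0,\beta)$ and every $r_0$ there is a $c>0$ such that, for all large $n$,*
$$\tau_n\ge c\,R_n(a,r_0)^2 .$$

The theorem determines the power of $n$ in the learning time, except where the power of $n$ in $R_n(a,r_0)$ jumps at $a=\beta$. Part (i) and (5) also show that, whatever the global shape of the network,
$$1/\log K\le\tau_n\le n^{\beta+o(1)}.\tag{7}$$

## V. Fast Learning

In this section we show that slow volume growth at a single radius forces fast learning.

*Proposition 1:* Let $b\in(p,2)$ or $b=2$. There is a $C$ such that, for all large $n$ and every integer $r\ge1$, with $V=V_n(r)$,
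$$r^2\ge CV^{b-1}\log^2V\quad\Longrightarrow\quad\lambda_1\le-V^{1-b}/C .$$

The proof uses a Lyapunov function that decreases when the total mass falls and also when the mass becomes more concentrated. For nonzero $z\ge0$, let
$$J(z)=\frac{\|z\|_b^b}{\|z\|_1^b}\in(0,1],\qquad F(z)=\|z\|_1^{1/2}\big(1-\epsilon J(z)\big).$$
Quadratic measures of concentration are used for polymers in [18] and [12]. Exponents $b<2$ are what produce the intermediate powers.

*Lemma 3:* There are $T$ and $\epsilon\in(0,1/2]$ such that, for all large $n$ and all nonzero $z\ge0$,
$$\mathbb EF(z\Phi_{0,T})\le(1-\epsilon J(z))\,F(z).$$

*Proof:* Choose $T>K$. If $b<2$, use Lemma 2 to arrange also that $\underline X_T(b)\ge8$. By Assumption 2, this inequality carries over to $\mathcal S_n$ for large $n$. By homogeneity we may take $z_0=z$ with $\|z\|_1=1$. Put $I=\|z\|_2^2$. Then
$$cI\le\operatorname{Var}W_T=\sum_{t<T}\sum_j\sigma_j^2\,\mathbb Ez_t(j)^2\le CI .$$
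The upper bound follows from (5). For the lower bound, keep the term $t=K$ and note that every agent is within distance $K$ of some $j$ with $\sigma_j>0$. Since $\mathbb EW_T=1$ and $W_T\le K^T$,
$$\mathbb EW_T^{1/2}=1-\tfrac12\mathbb E(W_T^{1/2}-1)^2\le1-cI.\tag{8}$$

We claim that
$$\mathbb E\big[W_T^{1/2}J(z_T)\big]\ge2J(z)-CI.\tag{9}$$
If $b=2$, then $J(z)=I$ and the claim is trivial. Otherwise, (2) and Chebyshev's inequality bound the left side from below by
$$\tfrac14\mathbb E\big[\|z_T\|_b^b;\,W_T\le2\big]\ge\tfrac14\big(8J(z)-K^{2T}\,\mathbb P(W_T>2)\big)\ge2J(z)-CI .$$
For small $\epsilon$, (8) and (9) give
$$\mathbb EF(z_T)\le1-2\epsilon J(z)\le(1-\epsilon J(z))^2=(1-\epsilon J(z))F(z).\qquad∎$$

*Proof of Proposition 1:* Fix a false state and an agent $i$. Let $z_0=\delta_i$, $B=B_i(r)$, and $O_s=\sum_{j\notin B}z_s(j)$.

If $O_s\le W_s/2$, Hölder's inequality gives $J(z_s)\ge V^{1-b}/4$. Otherwise $F(z_s)\le(2O_s)^{1/2}$. With $\delta=\epsilon V^{1-b}/4$, Lemma 3 therefore yields
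$$\mathbb EF(z_{s+T})\le(1-\delta)\,\mathbb EF(z_s)+\delta\,(2\mathbb EO_s)^{1/2}.\tag{10}$$
Take $t=T\lceil6\delta^{-1}\log V\rceil$. Since $V\ge2$, we have $t\le CV^{b-1}\log V$. A ball of radius $kr$ contains at most $V^k$ agents, so (4) gives
$$\Delta:=\max_{s\le t}\sum_{j\notin B}A^s(i,j)^{1/2}\le C\sum_{k\ge1}V^{k+1}e^{-k^2r^2/(4t)}\le V^{-6},$$
provided that the constant in the hypothesis is large enough.

Now $\mathbb Ez_s(j)=A^s(i,j)$, so $(\mathbb EO_s)^{1/2}\le\Delta$. Iterating (10),
$$\mathbb EW_t^{1/2}\le2\,\mathbb EF(z_t)\le2\big(e^{-\delta t/T}+\sqrt2\,\Delta\big)\le5V^{-6}.$$
The Cauchy–Schwarz inequality inside $B$ and Jensen's inequality outside $B$ give
$$\sum_j\mathbb E\,\Phi_{0,t}(i,j)^{1/2}\le V^{1/2}\,\mathbb EW_t^{1/2}+\Delta\le V^{-1}.$$

This holds for every $i$, and we finish with the fractional moment argument of Comets and Vargas [10]. The square root is subadditive and disjoint time blocks are independent, so $\mathbb EW_{lt}^{1/2}\le V^{-l}$ for all $l$. By Lemma 1 and Jensen's inequality,
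$$\lambda^\theta\le-2t^{-1}\log V\le-cV^{1-b}.\qquad∎$$

*Proof of Theorem 1(i):* Choose $b$ as in Proposition 1 with $b-1<a$. If $r_0$ is large, the conditions $r\ge r_0$ and $V_n(r)^a\le r^2$ imply the hypothesis of that proposition. At $r=R_n(a,r_0)$ we obtain $\tau_n\le CV_n(r)^{b-1}\le Cr^2$. ∎

## VI. Slow Learning

### A. Dispersion Delays Learning

We next show that the learning time is at least the time for which influence keeps dispersing quickly.

*Proposition 2:* Suppose that Assumption 4 holds and $\beta>0$. Let $\gamma>1/\beta$ and $C_0>0$. There is a $c>0$ such that, for all large $n$ and all $N\ge1$,
$$\max_{i,j}A_n^t(i,j)\le C_0(t+1)^{-\gamma}\ \text{ for all }t\le N\quad\Longrightarrow\quad\tau_n\ge cN .$$

Fix $\theta$ with $p_\theta=p$, and write
$$H_q(k)=1+\sum_{t=0}^k\overline X_t(q).$$
The proof has three steps. We bound $H_q$ in $\mathcal S$, extend the bound to long times in $\mathcal S_n$, and convert it into a bound on $\lambda^\theta$. For the standard polymer on $\mathbb Z^d$, stronger point-to-point moment bounds are proved by other means in [8], [9]. The lemma below uses no geometry, and its proof adapts the idea of a stopping line from branching processes.

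*Lemma 4:* Suppose that $1<q<p<2$. Then, in $\mathcal S$,
$$H_q(k)\le k^{(p-q)/(p-1)+o(1)}\qquad\text{as }k\to\infty .$$
Moreover, $(W_t)$ is uniformly integrable for every $z_0=\delta_i$.

*Proof:* Fix $b\in(p,2)$ and $T$ with $\underline X_T(b)\ge2$. Let $\Lambda\ge1$ be a level, on which no constant will depend.

Start with $y_0=z_0=\delta_i$. Write $y_l=y_l'+y_l''$, where $y_l''$ consists of the coordinates of $y_l$ that exceed $\Lambda$, and set $y_{l+1}=y_l'\Phi_{lT,(l+1)T}$. Then $y_l\le z_{lT}$, and $\|y_l\|_\infty\le C\Lambda$ by (5). For $lT\le t\le(l+1)T$,
$$z_t=y'_l\Phi_{lT,t}+\sum_{h\le l}y_h''\Phi_{hT,t}.\tag{11}$$

We first bound what is removed. Let $g_h=\mathbb E\|y_h''\|_p^p$. By (2), (6), and (11),
$$\underline X_{t+K}(p)\ge c\sum_{h:\,hT\le t}g_h\,\underline X_{t-hT}(p).$$
Multiply by $x^t$, where $0<x<1$, and sum over $t$. The series $\sum_tx^t\underline X_t(p)$ is positive, and it is finite by Lemma 2. Dividing by it and letting $x\uparrow1$ gives
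$$\sum_hg_h\le C.\tag{12}$$

Next we bound what remains. Let $P_l=\mathbb E\|y_l\|_b^b$. The bound on $\|y_l\|_\infty$, Lemma 2, and (2) give
$$P_l\le C\Lambda^{b-p},\qquad P_{l+1}\ge2\,\mathbb E\|y_l'\|_b^b\ge2P_l-C\Lambda^{b-p}g_l .$$
The second inequality says that $P_l\le P_{l+1}-P_l+C\Lambda^{b-p}g_l$. Summing it, we obtain
$$\sum_lP_l\le C\Lambda^{b-p}.\tag{13}$$
Since $\mathbb E\|y_l\|_1\le1$, Hölder's inequality between the exponents $1$ and $b$ now gives
$$\sum_{l\le k}\mathbb E\|y_l\|_q^q\le C\Lambda^{b-p}k^{(b-q)/(b-1)}.$$

The remainder $e_l=z_{lT}-y_l$ satisfies $\mathbb E\|e_l\|_p^p\le C$. By (11) and (12), it also satisfies
$$\mathbb E\|e_l\|_1\le\sum_h\mathbb E\|y''_h\|_1\le C\Lambda^{1-p}.$$
Hölder's inequality between $1$ and $p$ gives $\mathbb E\|e_l\|_q^q\le C\Lambda^{q-p}$. Using (5) for the times between multiples of $T$, we conclude that
$$H_q(k)\le C\big(\Lambda^{b-p}k^{(b-q)/(b-1)}+k\Lambda^{q-p}\big).$$
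Take $\Lambda=k^{1/(p-q)}$. The first claim follows because $b$ may be arbitrarily close to $p$.

For the second claim, let $d_l=\|y_{l+1}\|_1-\|y'_l\|_1$. These are martingale differences, and $\mathbb E|d_l|^b\le CP_l$ by (3) and (5). Since $0\le\|y_l\|_1\le1+\sum_{h<l}d_h$, (3) and (13) show that $\|y_l\|_1$ is bounded in $L^b$ for each $\Lambda$. Its $L^1$ distance from $W_{lT}$ is at most $C\Lambda^{1-p}$. Letting $\Lambda\to\infty$ and using (5) proves uniform integrability. ∎

The next lemma is a finite-size criterion, modeled on the one of Derrida, Giacomin, Lacoin, and Toninelli for pinning models [19]. For $q\in(1,2]$, put $\kappa_t=\max_i\sum_jA^t(i,j)^q$.

*Lemma 5:* In any society satisfying Assumption 1, $\mathbb EW_N^q\le2K^2H_q(N)$ when $z_0=\delta_i$. Moreover, if $k\geq1$ and
$$8K^4H_q(k)\sum_{g=0}^N\kappa_g\min\Big\{1,\frac{g+1}k\Big\}\le1,\tag{14}$$
then $H_q(N)\le2H_q(k)$. Both statements remain true if a fixed set of rows of every $M_t$ is replaced by zero.

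*Proof:* For $0\le v\le t$, telescoping gives
$$\Phi_{0,v}=A^v+\sum_{s=1}^v\Phi_{0,s-1}\Xi_sA^{v-s},\qquad \Phi_{v,t}=A^{t-v}+\sum_{u=v+1}^tA^{u-1-v}\Xi_u\Phi_{u,t}.$$
Split each $\Xi$ into its diagonal entries. The terms of the first sum are then martingale differences in increasing order of $s$. Those of the second are martingale differences in decreasing order of $u$.

Let $\chi=\max_j\mathbb E|\xi_{j,1}|^q\le K^2$. Applying (3) to the row sums of the first identity gives the bound on $\mathbb EW_N^q$. Applying it coordinatewise gives, for $z_0=\delta_i$ and $h\ge0$,
$$\mathbb E\|z_vA^h\|_q^q\le2\kappa_{v+h}+2\chi\sum_{s=1}^v\overline X_{s-1}\kappa_{v+h-s}.\tag{15}$$
Set $\overline X_{-1}=1$. In the same way, the second identity gives
$$\mathbb E\big[\|z_t\|_q^q\,\big|\,\mathcal F_v\big]\le2K^2\sum_{u=v+1}^{t+1}\|z_vA^{u-1-v}\|_q^q\;\overline X_{t-u}.$$
Combining the two bounds,
$$\overline X_t\le4K^4\sum_{s=0}^v\sum_{u=v+1}^{t+1}\overline X_{s-1}\,\kappa_{u-1-s}\,\overline X_{t-u}.$$

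For $t>k$, average this inequality over $v\in\{t-k+1,\dots,t\}$. Only terms with $t-u<k$ occur. A pair $(s,u)$ with gap $g=u-1-s$ occurs for at most $\min\{k,g+1\}$ values of $v$. The triple $(s-1,g,t-u)$ determines $(s,u,t)$, so summing over $k<t\le N$ gives
$$H_q(N)\le H_q(k)+4K^4H_q(N)H_q(k)\sum_{g=0}^N\kappa_g\min\Big\{1,\frac{g+1}k\Big\}.$$
Since $H_q(N)$ is finite, (14) gives the claim. The argument needs only that $A$ is nonnegative with row sums at most one, so it also applies after rows are replaced by zero. ∎

*Lemma 6:* Suppose that, in a finite society, $\mathbb E\min\{W_N,Q\}\ge3/4$ for every $z_0=\delta_i$. Then $\lambda^\theta\ge-C/N$, where $C$ depends only on $Q$ and $K$.

*Proof:* By concavity, the hypothesis holds for every probability vector $z_0$. Let $\nu=\inf\{t:W_t\le1/2\}$. Optional stopping gives $\mathbb E[W_N;\nu\le N]\le1/2$. Hence $\mathbb P(\nu>N)\ge1/(4Q)$.

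At time $\nu$, normalize $z_\nu$ and start again. By the strong Markov property, the number $Z$ of successive halvings up to time $N$ satisfies $\mathbb P(Z\ge l)\le(1-1/(4Q))^l$. By (5), $W_N\ge\frac12(2K)^{-Z}$. Thus $\mathbb E\log W_N\ge-C$ for every probability vector $z_0$. Iteration gives $\mathbb E\log W_{lN}\ge-Cl$, and Lemma 1 completes the proof. ∎

*Proof of Proposition 2:* Choose $\eta\in(0,1)$ with $\gamma\beta>1+2\eta$. There is a $q\in(1,p]$ such that
$$\gamma(q-1)>1+2\eta\qquad\text{and}\qquad H_q(k)=o(k^\eta)\ \text{ in }\mathcal S.$$
Indeed, if $p<2$, Lemma 4 allows any $q<p$ close enough to $p$. If $p=2$, Lemma 2 and Assumption 4 allow $q=2$.

In $\mathcal S_n$ we have $\kappa_g\le(\max_{i,j}A_n^g(i,j))^{q-1}\le C(g+1)^{-1-2\eta}$ for $g\le N$. Since $\min\{1,x\}\le x^\eta$, the sum in (14) is at most $Ck^{-\eta}$. For fixed $k$ and large $n$, the value of $H_q(k)$ in $\mathcal S_n$ is at most its value in $\mathcal S$. Hence (14) holds for some $k$ that depends on neither $n$ nor $N$.

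Lemma 5 gives $\mathbb EW_N^q\le C$, and therefore $\mathbb E\min\{W_N,Q\}\ge1-CQ^{1-q}$. Lemma 6, with a large $Q$, yields $0\geq\lambda_1\ge\lambda^\theta\ge-C/N$. ∎

### B. Volume Growth Implies Dispersion

Under Assumption 3, fast volume growth makes influence disperse. Bounds of this kind are classical. We include a short proof that follows the embedding argument of Lyons and Oveis Gharan [20].

*Lemma 7:* If Assumption 3 holds, then for all integers $r\ge1$ and $t\ge0$,
$$\max_{i,j}A_n^t(i,j)\le C/V_n(r)+Ce^{-ct/r^2}.$$

*Proof:* Drop the subscript $n$. Let $h_i=A^t(i,\cdot)/\pi_{\cdot}$, viewed as an element of $L^2(\pi)$. By reversibility, $\langle h_i,h_j\rangle=A^{2t}(i,j)/\pi_j$. Let $f_t=n^{-1}\operatorname{tr}A^{2t}$, which is nonincreasing with $f_0=1$. The eigenvalues of $A$ are at least $-1+2/K$, so
$$\sum_i\pi_i\|h_i\|^2=nf_t,\qquad\sum_{i,j}w_{ij}\|h_i-h_j\|^2=2\operatorname{tr}\big(A^{2t}-A^{2t+1}\big)\le Kn(f_t-f_{t+1}).$$
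Every agent is within distance $K$ of every type. Hence each type contains at least $cn$ agents, and $|B_i(r)|\ge cV(r)$ for all $i$. By symmetry, the two formulas above give
$$f_t/K\le\max_i\|h_i\|^2\le Cf_t,\qquad \|h_i-h_j\|^2\le C(f_t-f_{t+1})\ \text{ for neighbors }i,j.$$

Suppose that $f_t-f_{t+1}\le c_1f_t/r^2$ for a sufficiently small constant $c_1$, and let $i$ maximize $\|h_i\|$. Every $j\in B_i(r)$ then satisfies $\|h_i-h_j\|\le\|h_i\|/2$, so $A^{2t}(i,j)\ge f_t/(2K)$. Summing over $j$ gives $f_t\le C/V(r)$.

Thus, at every step, either $f_t\le C/V(r)$ or $f_{t+1}\le(1-c_1/r^2)f_t$. It follows that $f_t\le C/V(r)+e^{-c_1t/r^2}$. Finally, $A^{2t}(i,j)\le K\|h_i\|\|h_j\|\le Cf_t$, and each entry of $A^{2t+1}$ is an average of entries of $A^{2t}$. ∎

*Proof of Theorem 1(ii):* Let $R=R_n(a,r_0)$, and choose $\gamma\in(1/\beta,1/a)$. For $2\le t\le R^2$, put $r=\lfloor t^{a\gamma/2}\rfloor<R$.

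If $r\ge r_0$, the definition of $R$ gives $V_n(r)>r^{2/a}\ge ct^\gamma$. Also $t/r^2\ge t^{1-a\gamma}$. Lemma 7 therefore gives $\max_{i,j}A_n^t(i,j)\le C_0(t+1)^{-\gamma}$. The remaining values of $t$ are bounded, and are covered by enlarging $C_0$. Now apply Proposition 2 with $N=R^2$. ∎

## VII. Topology and Signal Structure

### A. Three Families of Networks

By *expanders* we mean networks for which the second largest eigenvalue of $A_n$ is bounded away from one.

*Corollary 1:* Suppose that Assumptions 1, 2, and 4 hold.

(a) On expanders, $\tau_n=n^{\beta+o(1)}$.

(b) Consider $d$-dimensional nearest-neighbor tori of side $n^{1/d}$, with weights and likelihoods that repeat a fixed periodic pattern. If $\beta<2/d$, then $\tau_n$ is bounded. If $\beta\ge2/d$, then $\tau_n=n^{\beta+o(1)}$.

(c) Consider the Cartesian product of a cycle with an expander on $m\to\infty$ agents, and suppose that Assumption 3 holds. Then
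$$\tau_n=\min\{n^\beta,\ m^{2\beta/(2-\beta)}\}\;m^{o(1)}.$$

*Proof:* The upper bound $n^{\beta+o(1)}$ is (7), which also gives every lower bound when $\beta=0$.

(a) We have $A_n^t(i,j)\le C/n+Ce^{-ct}$. Proposition 2 applies with any $\gamma>1/\beta$ and $N=\lfloor n^{1/\gamma}\rfloor$.

(b) Here $V_n(r)$ is of order $\min\{r^d,n\}$. If $a<2/d$, then $R_n(a,r_0)$ is bounded. If $a>2/d$ and $r_0$ is large, then $R_n(a,r_0)^2$ is of order $n^a$. Theorem 1 settles the case $\beta\ne2/d$.

Now let $\beta=2/d$. The martingale $W_t$ of $\mathcal S$ is uniformly integrable, by Lemma 4 if $p<2$, and by Assumption 4 and Lemma 5 if $p=2$. Take $N=\lfloor n^{2/d}/\log^2n\rfloor$ and expand $W_N$ as a sum over paths. The paths that stay within distance $n^{1/d}/3$ of their starting point contribute the same, in law, on the torus and on the lattice. By (4), the other paths have expected total weight $o(1)$. Lemma 6 therefore applies with a fixed $Q$, and $\tau_n\ge cN$.

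(c) Balls in an expander grow exponentially until they contain half of it. Hence
$$c\min\{m,e^{cr}\}\min\{r,n/m\}\le V_n(r)\le Cm\min\{r,n/m\}.$$
For $a\in(0,2)$ and large $r_0$, it follows that $R_n(a,r_0)^2$ is of order $\min\{n^a,m^{2a/(2-a)}\}$. Apply Theorem 1 and let $a\to\beta$. ∎

By (7) and part (a), expanders attain the largest power of $n$ that their local structure allows, although they average opinions very quickly. Part (c) describes a ring of well-connected communities. Adding communities slows learning only until the ring reaches a certain length.

### B. Random Regular Networks

A random regular graph need not have any symmetry, and it may contain a few short cycles. The same law holds nonetheless.

*Proposition 3:* Let $\mathcal S_n$ be a uniformly random regular graph of fixed degree at least three. Give it unit link weights, a common self-weight, and common likelihoods that identify $\theta^*$. Let $\mathcal S$ be the corresponding regular tree, and suppose that it satisfies Assumption 4. Then $\log\tau_n/\log n\to\beta$ in probability.

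*Proof:* With probability tending to one, the spectral gap exceeds a fixed positive constant [21]. For each fixed $k$, the number of cycles of length at most $2k+1$ is tight [22]. So is the size of the set $D$ of agents whose ball of radius $k$ is not a tree. We may therefore let constants depend on $|D|$, provided that $k$ does not.

*Upper bound.* Fix a false state. Let $b$ and $T$ be as in Lemma 3 for the tree, and take $k=T$. Put $u_t=z_t/W_t$ and $I_t=\|u_t\|_2^2$. Let $\bar u$, $\bar I$, and $\bar J$ be joint subsequential limits of the time averages of $\mathbb Eu_t$, $\mathbb EI_t$, and $\mathbb EJ(u_t)$.

By (8) and Jensen's inequality, $\lambda^\theta\le-c\bar I$. Since $\bar I\ge1/n$, this suffices when $b=2$. For $b<2$, the computation that proves (9), with (2) restricted to agents outside $D$, gives
$$\mathbb E[J(u_{t+T})|\mathcal F_t]\ge2J(u_t)-2\sum_{i\in D}u_t(i)-CI_t .$$
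Averaging over time,
$$n^{1-b}\le\bar J\le2\sum_{i\in D}\bar u(i)+C\bar I .$$

To bound $\bar u$, let $\zeta=\sum_ju_t(j)\xi_{j,t+1}$. Then $u_{t+1}=(1-\zeta)u_tM_{t+1}+\zeta^2u_{t+1}$, and consequently
$$\big\|\mathbb E[u_{t+1}|\mathcal F_t]-u_tA\big\|_1\le CI_t .$$
Hence $\|\bar u-\bar uA\|_2\le C\bar I$, and the spectral gap gives $\bar u(i)\le1/n+C\bar I$. It follows that $\bar I\ge cn^{1-b}$ for large $n$, so $\tau_n\le Cn^{b-1}$.

*Lower bound.* By (5), we may assume that $\beta>0$. Fix $\theta$ with $p_\theta=p$, take $\gamma>1/\beta$, and put $N=\lfloor n^{1/\gamma}\rfloor$. The spectral gap gives the hypothesis on $A_n^t$ in Proposition 2. Choose $q$ and $k$ as in the proof of that proposition.

Let $\tilde\Phi$ denote the products obtained after the rows indexed by $D$ are replaced by zero. Their value of $H_q(k)$ is at most that of the tree, so Lemma 5 applies to them. For fixed $t_0$, the variable
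$$W'=\|\delta_i\Phi_{0,t_0}\tilde\Phi_{t_0,N}\|_1\le W_N$$
therefore has a bounded $q$th moment, by (5) and Minkowski's inequality. Its mean is the probability that the random walk avoids $D$ at the times $t_0,\dots,N-1$. This is at least
$$1-C_0|D|\sum_{t\ge t_0}(t+1)^{-\gamma}\ge 7/8$$
for large $t_0$, because $\gamma>1$. Lemma 6 gives $\tau_n\ge cN$. ∎

### B. The Range of the Index

It remains to show that intermediate powers occur. Suppose that there are two states and that the agents of $\mathcal S$ are identical. Suppose also that $\max_{i,j}A^t(i,j)\le C(t+1)^{-d/2}$ for some $d>2$. This holds on $\mathbb Z^d$, and it holds for every $d$ on a regular tree of degree at least three. Then $G<\infty$, and signals with $0<\sigma^2G<1$ have $\beta=1$.

*Proposition 4:* In this setting, every $\beta\in(2/d,1)$ is the index of some binary signal structure. The relative entropies between its two signal distributions, in both directions, can be made arbitrarily small.

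*Proof:* For large $h$ and $s\in(1+2/d,2)$, let one of the two signals have probability $h^{-s}$ under $\theta^*$ and $h^{1-s}$ under $\theta$. Both relative entropies tend to zero as $h\to\infty$.

If $s<b\le 2$, then $X_1(b)\ge a_{ii}^bh^{b-s}>1$ for large $h$, so $p<b$. If $1+2/d<q<s$, then $\sum_t\kappa_t<\infty$ and $\chi=\mathbb E|\xi_{i,1}|^q\to0$. Inequality (15) gives
$$X_t(q)\le2\kappa_t+2\chi\sum_{u<t}X_u(q)\,\kappa_{t-1-u}.$$
Thus $X_t(q)$ is summable for large $h$, and $p\ge q$. We conclude that $p\to s$ as $h\to\infty$, uniformly for $s$ in compact subintervals.

For fixed $h$, we claim that $p$ is continuous in $s$ wherever $p\in(1+2/d,2)$. For $b>p$, the inequality $X_T(b)>1$ holds for some $T$ and survives small changes in $s$. For $q<p$ close to $p$, the proof of Proposition 2, applied in $\mathcal S$, gives a $k$ for which (14) holds strictly with $N=\infty$. This also survives small changes in $s$, and by Lemma 5 it implies $p\ge q$. The claim follows, and the intermediate value theorem completes the proof. ∎

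Assumption 4 holds automatically when $\beta<1$. On a random regular graph, then, any fixed signal structure with $0<\sigma^2G<1$ gives learning time $n^{1+o(1)}$. Another structure, with smaller relative entropies, gives $n^{0.01+o(1)}$ on the same graph. Centralities and relative entropies, which determine the rate of log-linear rules, therefore do not even rank the rates of (1).

## VIII. Conclusion

We studied the learning exponent of [1] in sparse undirected societies with independent signals and boundedly many types. Under a nondegeneracy condition, and up to an arbitrarily small change in the index $\beta$, the learning time is the square of the first large radius at which $V(r)^\beta\le r^2$. The signals and the local structure enter through $\beta$, and the global topology enters through $V$.

Several questions remain open. We have no closed formula for $\beta$. We have not removed the $o(1)$ from the powers or proved the lower bound when Assumption 4 fails. Directed networks, unbounded degrees, and signals that are correlated across agents are not covered.
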